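# Limits on Universal Emulation of Finite-State Classifiers with Application to the Ziv–Merhav Divergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cross-parsing divergence of Ziv and Merhav reproduces the divergence computed by any fixed finite-memory classifier. We determine how far this property extends to finite-state classifiers. Machines are strongly connected, and the alphabet size $A$ is fixed. Agreement is required for almost all pairs of $n$-sequences in every pair of types whose conditional letter frequencies are at least a fixed $\delta\le 1/(5(A-1))$. For a fixed machine, cross parsing succeeds if and only if the machine is synchronizing. It succeeds for all synchronizing machines with at most $\sqrt{\log\log n/\log(1/\delta)}$ states, and fails for one with at most 18 times as many. For the best universal statistic, the critical number of states is of order $\log n/\log(1/\delta)$. Without synchronization, no statistic succeeds even for all four-state machines. The machines whose memory vanishes for almost every input are also characterized.**

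***Index Terms*—Universal classification, individual sequences, finite-state machines, synchronizing automata, cross parsing, information divergence.**

## I. Introduction

CONSIDER a classifier that compares a test sequence $\boldsymbol z$ with a training sequence $\boldsymbol x$, both of length $n$ over the alphabet $\mathsf A=\{0,1,\dots,A-1\}$, $A\ge2$. It feeds each sequence into a finite-state machine $G$, counts how often each letter is read in each state, and computes the divergence between the two tables. A universal rule must reach the same decision without knowing $G$.

More precisely, let $n_{\boldsymbol y}(a,s)$ be the number of times $G$ reads the letter $a$ in state $s$ on input $\boldsymbol y$. Put $n_{\boldsymbol y}(s)=\sum_a n_{\boldsymbol y}(a,s)$ and $P^G_{\boldsymbol y}(a|s)=n_{\boldsymbol y}(a,s)/n_{\boldsymbol y}(s)$. The classifier computes

$$D_G(\boldsymbol z\|\boldsymbol x)=\frac1n\sum_{a,s}n_{\boldsymbol z}(a,s)\log\frac{P^G_{\boldsymbol z}(a|s)}{P^G_{\boldsymbol x}(a|s)},\tag{1}$$

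with logarithms to base 2. Ziv and Merhav [1] proposed to replace (1) by

$$\Delta(\boldsymbol z\|\boldsymbol x)=\frac1n\left[c(\boldsymbol z|\boldsymbol x)\log n-c(\boldsymbol z)\log c(\boldsymbol z)\right].\tag{2}$$

Here $c(\boldsymbol z)$ is the number of phrases in the incremental parsing of $\boldsymbol z$ [2]. The number $c(\boldsymbol z|\boldsymbol x)$ counts the phrases obtained by repeatedly removing from $\boldsymbol z$ its longest prefix that occurs in $\boldsymbol x$, or one letter if there is none.

Theorem 3 of [1] justifies this replacement, for almost all sequences of given types, when the state of $G$ consists of the last $\ell$ letters. The introduction of [1] describes the result in terms of finite-state classifiers generally, and its Section III asks which other machines have a vanishing memory. Three questions arise. For which machines does (2) work? How many states can they have? Can another statistic do better?

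We answer these questions for strongly connected machines and for types whose conditional frequencies are bounded below by a small constant. For a fixed machine, (2) works exactly when some input word sends all states to one state. Such a machine is called *synchronizing*. Uniformly over synchronizing machines, (2) works up to order $\sqrt{\log\log n}$ states and no further. The best statistic works up to order $\log n$ states and no further. Thus, in the worst case, cross parsing needs a length doubly exponential in the square of the number of states, where a length singly exponential in the number of states suffices. If synchronization is dropped, two four-state machines already defeat every statistic.

The closest earlier work is that of Barnfield, Grondin, Pozzoli, and Raquépas. They extended the convergence theorem of [1] to a class of decoupled measures [3], and proved that a modified estimator is consistent for irreducible hidden-Markov sources under a nondegeneracy condition [4], [5]. The direct half of our result for a fixed machine is in the same spirit. Their theorems concern a fixed pair of stationary sources and give no bound on the number of states. Ziv [6] studied finite-length classification for a class of processes defined by a vanishing-memory condition.

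Synchronizing machines are surveyed in [7]. Travers and Crutchfield [8] showed that a fixed exactly synchronizable source synchronizes exponentially fast. Gusev [9] gave $S$-state machines whose synchronization under memoryless input takes time exponential in $S$. Our two thresholds come from two further facts. When the letter probabilities depend on the state, merging two states can take time $2^{\Omega(S^2)}$. When the two states generate the same process, it takes time at most $2^{O(S)}$.

Section II treats cross parsing and vanishing memory. Section III turns to classification and to arbitrary statistics.

## II. Statement and Derivation of Main Results

Fix $0<\delta\le1/(5(A-1))$ and put $\beta=\log(1/\delta)$. Note that $\delta\le1/(2A)$ and $\beta\ge\log5$.

A *machine* has $S$ states, a next-state function, and an initial state $s_0$. The state reached from $s$ on reading the word $w$ is written $sw$. Every machine is assumed to be strongly connected. A word $w$ *merges* $s$ and $t$ if $sw=tw$, and is a *reset word* if it merges all pairs. A machine is synchronizing if and only if each pair can be merged, since merging words can be concatenated. Two states are *in phase* if they can be reached from $s_0$ by words of equal length, that is, if they lie in the same cyclic class.

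A *source* $P$ on $G$ is a family of letter distributions with $P(a|s)\ge\delta$ for all $a,s$. We write $P(w|s)$ for the probability that it emits $w$ from state $s$, and $P(\boldsymbol y)=P(\boldsymbol y|s_0)$. A *type* is a nonempty set consisting of all $n$-sequences with given counts $n(a,s)$. It is *admissible* if $n(a,s)\ge\delta n(s)>0$ for all $a,s$. Its conditional frequencies then form a source, called its *empirical source*.

*Definition:* A statistic $F_n(\boldsymbol z,\boldsymbol x)$ is *universal* for a sequence $\mathcal G_n$ of families of machines if, for every $\epsilon>0$,

$$\frac{|\{(\boldsymbol x,\boldsymbol z)\in T\times T':|F_n(\boldsymbol z,\boldsymbol x)-D_G(\boldsymbol z\|\boldsymbol x)|>\epsilon\}|}{|T|\,|T'|}\to0,$$

uniformly over $G\in\mathcal G_n$ and admissible types $T,T'$ of $G$.

*Definition:* A machine has *vanishing memory* if for every $\epsilon>0$ there is a $\nu>0$ with the following property. Uniformly over admissible types, all but a vanishing fraction of the sequences $\boldsymbol z$ of the type satisfy $|\log P(\boldsymbol z)-\log P(\boldsymbol z')|\le\epsilon n$ for every source $P$ and every $\boldsymbol z'$ within Hamming distance $\nu n$ of $\boldsymbol z$.

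This is the robustness condition (72) of [1], required of almost every test sequence instead of every one.

*Theorem 1:* Let $G$ be a fixed machine.

a) $\Delta$ is universal for $G$ if and only if $G$ is synchronizing.

b) $G$ has vanishing memory if and only if every two states in phase can be merged.

For aperiodic machines the two conditions coincide. They differ for the two-state machine that records the parity of the time. That machine is insensitive to noise, but cross parsing does not emulate it.

*Theorem 2:* Let $\sigma_n=\sqrt{(\log\log n)/\beta}$.

a) $\Delta$ is universal for the synchronizing machines with at most $\sigma_n$ states.

b) There is a sequence $\epsilon_n\to0$ with the following property. For all large $n$, some synchronizing machine $G$ with at most $18\sigma_n$ states has admissible types $T,T'$ such that

$$D_G(\boldsymbol z\|\boldsymbol x)\ge\tfrac13\quad\text{and}\quad\Delta(\boldsymbol z\|\boldsymbol x)\le\epsilon_n\tag{3}$$

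for all but a vanishing fraction of the pairs $(\boldsymbol x,\boldsymbol z)\in T\times T'$.

Beyond the threshold, then, cross parsing can miss the divergence entirely. The proofs rest on five lemmas. Lemmas 1–3 are standard estimates, given in a form that is uniform in the machine. Lemmas 4 and 5 adapt the auxiliary parsings of [1].

An event is *negligible* if its probability is at most $\exp(-n^\gamma)$ for some $\gamma>0$ and all large $n$. "With high probability" means with probability tending to one. Constants may depend on $A$, $\delta$, and an arbitrary accuracy $\eta\in(0,1/2)$, but not on the machine or the sources. In probabilistic statements, $\boldsymbol x$ and $\boldsymbol z$ are independent outputs of sources $P$ and $Q$, continued beyond time $n$ when convenient.

A source has *parameter* $\theta$ at a state if it emits 1 there with probability $\theta$, the other letters being equally likely. Put

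$$\theta_-=5\delta/4\le1/4,\qquad\theta_+=3/4.$$

A parameter in $[\theta_-,\theta_+]$ gives every letter probability at least $5\delta/4$.

*Lemma 1:*

a) If $P$ is the empirical source of an admissible type $T$, then $P(T)\ge[\delta(n+1)^{-A}]^S$.

b) Let $S=O(\log n)$ and let all probabilities of $P$ be at least $5\delta/4$. Suppose that from any state, each given state is visited within $O(\log n)$ letters with probability at least $n^{-1/2}$. Then, with high probability, the type of $\boldsymbol x$ is admissible and $\max_{a,s}|P^G_{\boldsymbol x}(a|s)-P(a|s)|=o(1)$.

*Proof:* a) We use the classical last-exit argument [10]; see [11] for Markov types. Take $\boldsymbol y\in T$, with final state $e$, and list the letters read at each state. Keep the last letter of each list fixed and permute the others. Run the machine on these lists until it meets an exhausted list. By the balance of entrances and exits, this happens at $e$, and all transitions into $e$ have then been used.

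If some state had an unused letter, its last letter would be unused. That letter would lead to a state other than $e$, again with an unused letter. This is impossible, because following the last exits of $\boldsymbol y$ leads to $e$. Hence the arrangements give distinct members of $T$.

Fixing the last letter $a$ at $s$ multiplies the number of arrangements of that list by $n(a,s)/n(s)\ge\delta$. A memoryless type has probability at least $(n+1)^{-A}$ under its own distribution. Multiplying over the states gives a).

b) Cut $\boldsymbol x$ into segments of length $O(\log n)$. The hypothesis shows that, with high probability, all $n_{\boldsymbol x}(s)\ge n^{1/3}$. The letters read at $s$ form a prefix of an i.i.d. list. Apply Hoeffding's inequality to all prefixes of length at least $n^{1/3}$. □

Since a source is uniform on each type, we can pass between types and sources in both directions.

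- **(T1)** Let $S=n^{o(1)}$. By Lemma 1a), an event that is negligible under the empirical sources of admissible types $T,T'$ occupies a vanishing fraction of $T\times T'$.
- **(T2)** If $F_n$ is universal, then under any sources on any $G\in\mathcal G_n$, the probability that both types are admissible and $|F_n-D_G|>\epsilon$ tends to zero. Also, an event of high probability on which both types are admissible fills almost all of some admissible $T\times T'$.

*Lemma 2:* Let $Y_i\in[0,1]$ be determined by the first $i+L-1$ letters, and let its conditional mean given the first $i-1$ letters be at most $\mu$. Then

$$\Pr\Big\{\sum_{i\le n}Y_i\ge2n\mu+Lu\Big\}\le e^{-u}.$$

*Proof:* Use $e^y\le1+2y$ on $[0,1]$ and condition successively within each residue class of $i$ modulo $L$. Hölder's inequality over the $L$ classes gives $\mathbb E\exp(\sum_iY_i/L)\le\exp(2n\mu/L)$. Markov's inequality completes the proof. □

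*Lemma 3:* If $S=n^{o(1)}$, then outside a negligible event,

$$|c(\boldsymbol z)\log c(\boldsymbol z)+\log Q(\boldsymbol z)|\le\eta n.\tag{4}$$

*Proof:* We follow [1], [12]. By [2], $c=c(\boldsymbol z)=O(n/\log n)$, and there is a prefix code on $\mathsf A^n$ of length at most $c\log c+O(c)$. Kraft's inequality therefore makes the event $c\log c<-\log Q(\boldsymbol z)-\eta n$ negligible.

Let the $j$th phrase $w_j$ have length $k_j$ and start in state $t_j$. All phrases but the last are distinct, so

$$\sum_j \frac{Q(w_j|t_j)}{Sk_j(k_j+1)}\le2.$$

Concavity of the logarithm now gives

$$c\log c\le-\log Q(\boldsymbol z)+c\log(2S)+2c\log(1+n/c)=-\log Q(\boldsymbol z)+o(n).\qquad\square$$

Let $d(G)$ be the least integer such that any state can be reached from any other in at most $d(G)$ letters. Let $\tau(G)$ be the least positive integer such that, for every source and starting state, the first $\tau(G)$ letters form a reset word with probability at least $1/2$.

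*Lemma 4:* Let $d(G)=o(\log n)$. Outside a negligible set of $\boldsymbol x$, the following holds for every $\boldsymbol z$, every factorization $\boldsymbol z=w_1\cdots w_R$, and all states $t_1,\dots,t_R$:

$$c(\boldsymbol z|\boldsymbol x)\le R+\frac{-\sum_j\log P(w_j|t_j)}{(1-\eta)\log n}.\tag{5}$$

*Proof:* A word with $P(w|t)\ge\delta n^{\eta-1}$ for some $t$ has length at most $L=O(\log n)$, so there are polynomially many such words. From any state, the source moves to $t$ and emits $w$ within $d+L$ letters with probability at least $\delta^{d+1}n^{\eta-1}$. The probability that $w$ is absent from $\boldsymbol x$ is thus at most $\exp(-n^{\eta-o(1)})$. We may therefore assume that all these words occur.

Read $w_j$ from state $t_j$, and cut whenever the probability of the current piece, from its starting state, first falls to $n^{\eta-1}$ or below. Every piece, including the remainder, occurs in $\boldsymbol x$. The right side of (5) bounds the number of pieces. Greedy parsing uses no more phrases, since every substring of a piece also occurs in $\boldsymbol x$. □

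The states $t_j$ in (5) need not be those that $G$ visits on input $\boldsymbol z$. Our counterexamples for $\Delta$ exploit this freedom.

*Lemma 5:* If $\tau(G)=o(\log n)$, then outside a negligible event,

$$-\log P(\boldsymbol z)\le(1+2\eta)\,c(\boldsymbol z|\boldsymbol x)\log n+3\beta\eta n.\tag{6}$$

*Proof:* Put $P^*(w)=\max_sP(w|s)$. Let $\mathcal B$ consist of the words with $P^*(w)\le n^{-1-\eta}$ that have no proper prefix with this property. This set is prefix-free. Its words have lengths between $L_0=\lfloor(\log n)/\beta\rfloor$ and some $L=O(\log n)$, and every word of length $L$ has a prefix in it. Choose $0<\gamma<1/4$ with $(1-\delta)^{L_0}\le n^{-3\gamma}$ for large $n$.

For $w\in\mathcal B$, let $nf(w)$ be its number of occurrences in $\boldsymbol z$, so that $\sum_wf(w)\le1$. Call $w$ *heavy* if $f(w)>n^{-\gamma}$, and *light* otherwise.

Fix a set of at most $n^\gamma$ words of length $L_0$. By Lemma 2, its members start at no more than $2n^{1-2\gamma}+L_0\sqrt n$ positions of $\boldsymbol z$, except with probability $e^{-\sqrt n}$. There are only $\exp(O(n^\gamma\log n))$ such sets, and the length-$L_0$ prefixes of the heavy words form one of them. Outside a negligible event, heavy words therefore start at $o(n)$ positions.

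Now fix $\boldsymbol z$ and put

$$Y_i=n^\gamma\sum_{w\text{ light}}f(w)\,1\{w\text{ starts at position }i\text{ of }\boldsymbol x\}.$$

Lemma 2 applies with $\mu=n^{\gamma-1-\eta}$ and $u=n^{\gamma/2}$. Outside a negligible event, the light words that occur in $\boldsymbol x$ have total frequency at most $2n^{-\eta}+Ln^{-\gamma/2}=o(1)$.

Let $K=\tau\lceil\log(1/\eta)\rceil$. A word containing a reset word is itself one, so $K$ successive letters fail to form a reset word with conditional probability at most $\eta$. Call a position of $\boldsymbol z$ *good* if it starts both a reset word of length $K$ and a word of $\mathcal B$ absent from $\boldsymbol x$. By the preceding bounds and one more use of Lemma 2, all but $3\eta n$ positions are good, outside a negligible event.

Consider a phrase that occurs in $\boldsymbol x$, and let $v$ be its part from its first good position onward. Then $v$ has no prefix in $\mathcal B$, so $P^*(v)>n^{-1-\eta}$. The true state and the maximizing state merge within $K$ letters. Hence $v$ contributes at most $(1+\eta)\log n+K\beta$ to $-\log P(\boldsymbol z)$. A phrase absent from $\boldsymbol x$ is one letter and obeys the same bound. Every remaining position is not good and contributes at most $\beta$. Since $K=o(\log n)$, (6) follows. □

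*Corollary:* If $d(G)$ and $\tau(G)$ are $o(\log n)$ uniformly on $\mathcal G_n$, then $\Delta$ is universal for $\mathcal G_n$.

Indeed, $S\le A^{d+1}=n^{o(1)}$. If $P,Q$ are the empirical sources of $T,T'$, then $nD_G=\log Q(\boldsymbol z)-\log P(\boldsymbol z)$ on $T\times T'$. Combine (4), (5) with $R=1$ and $t_1=s_0$, (6), and (T1). As $-\log P(\boldsymbol z)\le\beta n$, the resulting error is $O(\eta)$, and $\eta$ is arbitrary.

*Proof of Theorem 1:* a) A fixed synchronizing machine has finite $d$ and $\tau$, so the Corollary applies.

Otherwise, the pairs that cannot be merged form a nonempty set that is closed under reading letters. Take a minimal nonempty closed subset $C$. It is strongly connected, avoids the diagonal, and contains a pair $(s_0,t_0)$.

Let $P$ and $Q$ be uniform at all states other than $s_0$. At $s_0$, let $Q$ give the letters $0,1$ probabilities $1/A+\zeta$ and $1/A-\zeta$, and let $P$ give them $1/A-\zeta'$ and $1/A+\zeta'$. Here $0<\zeta'\le\zeta=1/(4A)$, and the other letters keep probability $1/A$. The means of $-\log[AP(a|s_0)]$ under the uniform law and under $Q(\cdot|s_0)$ are, respectively,

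$$e_0=-\frac1A\log(1-A^2\zeta'^2),\qquad e_1=e_0+\zeta\log\frac{1+A\zeta'}{1-A\zeta'}.$$

Let $\pi$ be the stationary state distribution of $Q$, and apply the ergodic theorem to the chain on $C$. The quantity $-n^{-1}\log P(\boldsymbol z)$ tends to $\log A+\pi(s_0)e_1$. The limit of $-n^{-1}\log P(\boldsymbol z|t_0)$ is at most $\log A+e_0$, because the letter is uniform whenever the second coordinate is $s_0$. For small $\zeta'$ we have $\pi(s_0)e_1>e_0$. Thus, for some $\epsilon>0$, with high probability

$$-\log P(\boldsymbol z|t_0)\le-\log P(\boldsymbol z)-2\epsilon n.\tag{7}$$

By Lemma 1b), both types are admissible and $nD_G=\log Q(\boldsymbol z)-\log P(\boldsymbol z)+o(n)$, with high probability. Use (4), (7), and (5) with $R=1$ and $t_1=t_0$. For small $\eta$ they give $\Delta\le D_G-\epsilon$. By (T2), $\Delta$ is not universal.

b) If all pairs in phase can be merged, concatenation gives one word $w$ that merges them all. Choose $K$ so that every source, from every state, emits $w$ within $K$ letters with probability at least $1-\eta$. By Lemma 2 and (T1), for almost every $\boldsymbol z$ of an admissible type, all but $3\eta n$ positions have an occurrence of $w$ within the preceding $K$ letters.

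The states reached on $\boldsymbol z$ and $\boldsymbol z'$ at equal times are in phase. The two runs therefore have the same state and letter at all but $3\eta n+(K+1)\nu n$ positions. Each exception changes the log-probability by at most $\beta$. Choosing $\eta$ and then $\nu$ small proves vanishing memory.

Conversely, suppose that some pair in phase cannot be merged, and choose $C$ in a) among such pairs. There is a fixed $k$ such that every state in phase with $s_0$ is reached from $s_0$ by a word of length exactly $k$. This $k$ is a multiple of the period, so $t_0z_1\cdots z_k$ is one of those states. Replace the first $k$ letters of $\boldsymbol z$ by a word leading there. The resulting $\boldsymbol z'$ has $\log P(\boldsymbol z')=\log P(\boldsymbol z|t_0)+O(1)$. By (7) and averaging over types, the memory does not vanish. □

*Proof of Theorem 2:* a) A shortest word merging a pair visits no unordered pair twice, so its length is at most $N=\binom S2$. Until a reset occurs, each block of $N$ letters shrinks the image of the state set with conditional probability at least $\delta^N$. The mean reset time is thus at most $(S-1)N\delta^{-N}$. By Markov's inequality,

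$$\tau\le S^3\delta^{-S^2/2}\le\sigma_n^3\sqrt{\log n}=o(\log n).$$

Since $d\le S$, the Corollary applies.

b) We construct a ring on which the source holds a second copy of the machine almost opposite to the true state.

*The machine.* Let $h=\lfloor1.8\sigma_n\rfloor$. The states are $0,1,\dots,8h-1$ and $1',\dots,(2h-1)'$, so $S=10h-1\le18\sigma_n$. Identify $0'$ with the initial state $0$. Both $j$ and $j'$ have *position* $j$, taken modulo $8h$.

The letter 1 sends $j'$ to $(j+1)'$ for $0\le j\le2h-2$, and sends $(2h-1)'$ to $2h+1$. Every other transition leads from position $j$ to the unprimed state $j+1$. Thus the position advances by one per letter, except that one position is *skipped* when $2h$ ones are read starting at state $0$.

The machine is strongly connected. To merge two states, first read 0, which makes both unprimed. Read zeros until the first is at state $0$, and then read $1^{2h}0$. The first copy skips and the second does not. Repeating this brings the two together, so the machine is synchronizing.

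*The sources.* Define

$$\theta(j)=\begin{cases}\sqrt{\theta_-\theta_+},&0\le j<2h,\\ \theta_-,&2h\le j<5h,\\ \theta_+,&5h\le j<8h.\end{cases}$$

At position $j$, let $Q$ have parameter $\theta(j)$ and let $P$ have parameter $\theta(j+4h)$. Lemma 1b) applies to both.

Call the interval between successive visits to state $0$ a *lap*. Each state $j$ with $2h<j<4h$ or $6h\le j<8h$ is visited once per lap. The parameters of $(Q,P)$ are $(\theta_-,\theta_+)$ on the first range and $(\theta_+,\theta_-)$ on the second. Keeping only these states in (1), we get, with high probability,

$$D_G\ge\frac{\theta_+-\theta_-}{4}\log\frac{\theta_+(1-\theta_-)}{\theta_-(1-\theta_+)}-o(1)\ge\frac{\log9}{8}-o(1)>\frac13.\tag{8}$$

*The restoring force.* Let a second copy of the machine, the *shadow*, also read $\boldsymbol z$. Suppose that it is in state $4h-J$ at the start of a lap, with $|J|<h$. Put

$$\rho=(\theta_-\theta_+)^h,\qquad\kappa=\theta_+/\theta_-=3/(5\delta).$$

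Since $\delta\le1/5$, we have $\log\kappa\ge2\beta/3$.

Let $U$ and $V$ indicate a skip in this lap by the true copy and by the shadow, respectively. Then $\Pr\{U=1\}=\rho$. The shadow arrives at state $0$ when the true position is $4h+j$, where $j=J+U$. Of the next $2h$ letters, $h-j$ have parameter $\theta_-$ and $h+j$ have parameter $\theta_+$. Hence

$$\Pr\{V=1\mid U\}=\rho\kappa^{J+U}.$$

The next lap starts with $J+U-V$ in place of $J$. Until it reaches $\pm h$, the offset therefore follows the birth-and-death chain on $\{-h,\dots,h\}$ with transition probabilities

$$p(j,j+1)=\rho(1-\rho\kappa^{j+1}),\qquad p(j,j-1)=(1-\rho)\rho\kappa^j,$$

where moves out of the interval are suppressed. Its reversible weights, normalized by $\omega_0=1$, satisfy

$$\frac{\omega_{j+1}}{\omega_j}=\frac{1-\rho\kappa^{j+1}}{1-\rho}\,\kappa^{-(j+1)}.$$

The first factor is at most one for $j+1\ge0$ and at least one for $j+1\le0$. Induction in both directions gives $\omega_j\le\kappa^{-j(j+1)/2}$. The weights are invariant and dominate the unit mass at $0$. So, for the chain started at $0$ and every $k$,

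$$\Pr\{J_k=j\}\le\kappa^{-j(j+1)/2}.\tag{9}$$

*The parsing.* Divide the laps into groups of $N=\lceil\log n\rceil$, and restart the shadow at state $4h$ at the beginning of each group. By (9), the probability that the offset reaches $\pm h$ in a given group is at most

$$2N\kappa^{-h(h-1)/2}\le2N\,2^{-\beta h(h-1)/3}=(\log n)^{-0.08+o(1)}.\tag{10}$$

Call a step *exceptional* if $P$ at the shadow state differs from $Q$ at the true state. In a lap that starts with $|J|<h$, the shadow's position plus $4h$ stays within $|J|+1$ of the true position. Since $\theta$ has three jumps, that lap has at most $6(|J|+1)$ exceptional steps. By (9) and (10), the expected number of exceptional steps in a group is at most

$$6N\sum_{j\in\mathbb Z}(|j|+1)\kappa^{-j(j+1)/2}+8hN\cdot o(1)=o(hN).$$

The number $R$ of groups meeting $\boldsymbol z$ is at most $1+n/((8h-1)N)=o(n/\log n)$. By Markov's inequality, with high probability only $o(n)$ steps are exceptional. For the pieces $w_j$ into which the groups cut $\boldsymbol z$, we then have

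$$-\sum_j\log P(w_j|4h)\le-\log Q(\boldsymbol z)+o(n).$$

Now (4) and (5) give $\Delta\le\eta\beta/(1-\eta)+\eta+o(1)$ with high probability. This holds for each $\eta$, so $\Delta\le\epsilon_n$ with high probability for some $\epsilon_n\to0$. Together with (8) and (T2), this proves (3). □

*Remarks:*

1) The $\ell$th-order Markovian machine has $d,\tau\le\ell$ for $\ell\ge1$. The Corollary thus allows $\ell=o(\log n)$, that is, $n^{o(1)}$ states. Theorem 2 shows how much smaller the range is for general synchronizing machines.

2) The modified parsing of [4], [5] removes the shortest prefix that is absent from $\boldsymbol x$. By induction, its $k$th phrase ends no earlier than the $k$th phrase of the original parsing. It therefore obeys (5), and both negative results apply to it as well.

## III. Universal Classification by Arbitrary Statistics

Suppose that each of two classes is represented by a fixed number of training sequences. Given a statistic $F$ and a threshold $\xi>0$, let $M[F]$ be the following rule. It assigns $\boldsymbol z$ to a class if $F(\boldsymbol z,\boldsymbol x)\le\xi$ for some training sequence of that class and for none of the other class. Otherwise it rejects $\boldsymbol z$. The rule $M[D_G]$ is the reference classifier of [1], with a general machine and without dithering.

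If $F$ is universal, then $M[F]$ agrees with $M[D_G]$ on almost all data of given admissible types, provided that the values of $D_G$ stay bounded away from $\xi$. Theorem 2b) gives the opposite behavior. Train the first class from $T$, take the second training sequence and the test sequence from $T'$, and set $\xi=1/4$. Then $M[D_G]$ always chooses the second class, and $M[\Delta]$ almost never does.

The next theorem shows how much of this failure can be avoided.

*Theorem 3:*

a) There are two four-state machines such that no statistic is universal for both.

b) Some statistic, depending only on $n$, $A$, and $\delta$, is universal for the synchronizing machines with at most $(\log n)/(80\beta)$ states.

c) No statistic is universal for the synchronizing machines with at most $3(\log n)/\beta$ states.

The numerical constants in Theorems 2 and 3 have not been optimized. The statistic in b) searches over all machines of the allowed size, so it lacks the computational simplicity of $\Delta$.

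Part b) requires a merging time exponential in $S$, although (9) shows that it can be exponential in $S^2$. The next lemma supplies this when the two copies predict the same letters. Its algebraic step uses the integer weights of Friedman [13] and a dimension argument of the kind used by Kari [14]. A *congruence* is an equivalence relation on states that is preserved by reading any letter.

*Lemma 6:* Let $G$ be synchronizing, and let the source $Q$ be constant on the classes of a congruence. If $s$ and $s'$ are congruent, the output of $Q$ from $s$ merges them within $\delta^{-12S}$ letters with probability at least $1/2$.

*Proof:* The stationary distribution satisfies $\pi(r)\ge\delta^{S-1}/S\ge\delta^{2S}$ for every state $r$. Write $w^{-1}B=\{r:rw\in B\}$.

We first claim the following. If $E$ is a class and $\emptyset\ne B\subsetneq E$, there are a class $E'$ and a word $w$ with $|w|\le2S$ and $E'w\subseteq E$ such that

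$$|\pi(w^{-1}B\mid E')-\pi(B\mid E)|>\delta^{2S}.\tag{11}$$

Suppose not, and put $\lambda=\pi(B|E)$. Since $w^{-1}E$ is a union of classes,

$$|\pi(w^{-1}B)-\lambda\pi(w^{-1}E)|\le\delta^{2S},\qquad|w|\le2S.\tag{12}$$

Let $M_w$ be the zero-one matrix of the map $r\mapsto rw$, and let $M=\sum_aM_a$. By the Perron–Frobenius theorem, the characteristic polynomial of $M$ is $(y-A)f(y)$, where $f(y)=\sum_jf_jy^j$ is monic with integer coefficients, $f(A)>0$, and all roots have modulus at most $A$. Thus

$$\sum_j|f_j|A^j\le(2A)^{S-1}\le\delta^{1-S}.$$

By the Cayley–Hamilton theorem, $Mf(M)=f(M)M=Af(M)$. All rows of $f(M)$ therefore equal one integer vector $\psi$, with $\psi M=A\psi$ and total mass $f(A)$. In particular, $\psi$ is strictly positive, and

$$\psi=\pi f(M)=\sum_jf_j\sum_{|u|=j}\pi M_u.$$

For $|w|\le S$, (12) now gives $|\psi(w^{-1}B)-\lambda\psi(w^{-1}E)|\le\delta^{S+1}$. Apply this both to $w$ and to the empty word. The integer

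$$\psi(E)\,\psi(w^{-1}B)-\psi(B)\,\psi(w^{-1}E)\tag{13}$$

then has modulus at most $2\delta^{1-S}\delta^{S+1}<1$, so it is zero.

Expression (13) is linear in $\psi M_w$. The spans of the vectors $\psi M_w$ with $|w|\le k$ grow strictly with $k$ until they stabilize, which they do by $k=S$. Hence (13) vanishes for every $w$. But for a reset word leading into $E\setminus B$, it equals $-\psi(B)f(A)\ne0$. This proves the claim.

Now run the source in its stationary regime, with states $X_i$, $i\in\mathbb Z$. Let $E_k$ be the class of $X_{-k}$, and let $W_k$ be the word read between times $-k$ and $0$. The $\sigma$-fields $\mathcal F_k=\sigma(E_k,W_k)$ increase with $k$. Since $Q$ is constant on classes, the law of $X_{-k}$ given $\mathcal F_k$ is $\pi(\cdot|E_k)$. The law $Z_k$ of $X_0$ given $\mathcal F_k$ is a vector martingale with $\|Z_k\|_2\le1$.

Let $p_k$ be the probability that $E_kW_k$ contains more than one state. It is nonincreasing in $k$. On this event, choose $r\in E_kW_k$ and apply the claim to $B=E_k\cap W_k^{-1}\{r\}$. The conditional probability that $E_{k+|w|}=E'$ and $W_{k+|w|}=wW_k$ is

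$$\pi(E')Q(w|E')/\pi(E_k)\ge\delta^{4S}.$$

In that case, (11) gives $|Z_{k+|w|}(r)-Z_k(r)|>\delta^{2S}$. Orthogonality of martingale increments yields

$$\mathbb E\|Z_{k+2S}-Z_k\|_2^2\ge\delta^{8S}p_k.$$

Summing over $k=0,2S,\dots,2S(N-1)$ gives $p_{2SN}\le\delta^{-8S}/N$. Starting from $s$, the probability of not merging $s$ and $s'$ in $2SN$ letters is at most $p_{2SN}/\pi(s)\le\delta^{-10S}/N$. Take $N=\lceil2\delta^{-10S}\rceil$, for which $2SN\le\delta^{-12S}$. □

With all states in one class, the lemma shows that the exponential order in [9] cannot be exceeded by strongly connected machines under memoryless input with letter probabilities at least $\delta$.

*Proof of Theorem 3:* a) The states are $(r,b)\in\{0,1\}^2$. The letter 1 sends $(r,b)$ to $(1,b+r\bmod2)$, and every other letter sends it to $(0,b)$. This is the familiar Rudin–Shapiro machine, which counts occurrences of 11 modulo two. Let $G_0$ start at $(0,0)$ and $G_1$ at $(1,0)$.

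Let $P$ have parameter $\theta_-$ where $b=0$ and $\theta_+$ where $b=1$. Let $\bar P$ have these parameters exchanged. In the first model, the machine is $G_0$ and both sequences come from $P$. In the second, the machine is $G_1$, $\boldsymbol x$ comes from $P$, and $\boldsymbol z$ comes from $\bar P$. By Lemma 1b), with high probability the types are admissible, $D_{G_0}=o(1)$ in the first model, and $D_{G_1}$ exceeds a positive constant in the second.

Condition on $x_1=0$ and $z_1=1$, an event of probability at least $\delta^2$ in each model. In both models, $\boldsymbol x$ continues under $P$ from $(0,0)$. The sequence $\boldsymbol z$ continues under $P$ from $(1,0)$ in the first model, and under $\bar P$ from $(1,1)$ in the second. These laws coincide, because flipping $b$ commutes with the transitions. A statistic thus has the same conditional law in the two models, and cannot satisfy (T2) in both.

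b) Put $S_*=(\log n)/(80\beta)$, so that $\delta^{S_*}=n^{-1/80}$. With states labeled by integers, the family $\mathcal G_n$ has at most $\exp(O(\log^2n))$ members.

Run two machines $G,G'$ together on $\boldsymbol y$, and let $n_{\boldsymbol y}(a,s,t)$ and $n_{\boldsymbol y}(s,t)$ be the joint counts. Say that $G$ *fits* $\boldsymbol y$ if the type of $\boldsymbol y$ under $G$ is admissible and, for every $G'\in\mathcal G_n$ and all $a,s,t$,

$$|n_{\boldsymbol y}(a,s,t)-P^G_{\boldsymbol y}(a|s)\,n_{\boldsymbol y}(s,t)|\le n^{2/3}.\tag{14}$$

Order $\mathcal G_n$ arbitrarily. Let $F_n=D_{G'}$ for the first $G'$ that fits both sequences, and let $F_n=0$ if there is none.

Fix $G\in\mathcal G_n$ and admissible types with empirical sources $P,Q$. Under $P$, the difference $n_{\boldsymbol x}(a,s,t)-P(a|s)n_{\boldsymbol x}(s,t)$ is a sum of $n$ martingale increments bounded by one. The same holds for $\boldsymbol z$ under $Q$. By Azuma's inequality, a union bound, and (T1), $G$ fits both sequences for almost all pairs. It remains to show that, for almost all pairs, every other machine $G'$ fitting both gives nearly the same value.

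Let $C$ be the set of state pairs of $(G,G')$ that are reachable from every pair. Concatenating reset words of the two machines shows that $C$ is nonempty. It is closed, and every state of $G'$ occurs as a second coordinate in it.

For a pair $(s,t)$, let $\sim_{s,t}$ be the equivalence relation on the disjoint union of the two state sets generated by all pairs $(sw,tw)$. It is a congruence, and it relates the two members of each pair in $C$. As in the equivalence test of [15], words of length at most $2S_*$ suffice to generate it. Indeed, once raising the allowed length by one joins no classes, the relation is already a congruence.

Put $\varepsilon=4S_*n^{-1/6}$. Call $(s,t)$ *flat* if $|Q(a|r)-Q(a|r')|\le\varepsilon$ for all letters $a$ and all states $r\sim_{s,t}r'$ of $G$. Successors of a flat pair are flat, since they generate finer congruences.

Given a flat pair, choose $s'$ with $(s',t)\in C$. Then $s\sim_{s,t}s'$, and a word merging $s$ and $s'$ takes $(s,t)$ into $C$. Replace $Q$ on each class in $G$ by its value at one representative. This changes the law of $\lfloor n^{0.15}\rfloor$ letters by at most $A\varepsilon n^{0.15}=o(1)$ in total variation. Since $\delta^{-12S_*}=n^{0.15}$, Lemma 6 shows that under $Q$ a flat pair enters $C$ within $n^{0.15}$ letters with probability at least $1/4$.

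Iterate this bound and take a union over $G'$. Outside a negligible event, and hence for almost all $\boldsymbol z$ of the type,

$$\text{for every }G',\text{ the joint run spends at most }\sqrt n\text{ steps outside }C\text{ after reaching a flat pair.}\tag{15}$$

Now suppose that $G$ and $G'$ both fit a sequence $\boldsymbol y$. Call a pair *frequent* if $n_{\boldsymbol y}(s,t)\ge n^{0.9}$. The run meets a frequent pair within $S_*^2n^{0.9}+1$ steps. By (14), if a pair has count $N\ge n^{5/6}$, each of its successors has count at least $\delta N-n^{2/3}-1\ge\delta^2N$. So, for a frequent pair and $|w|\le2S_*$, the count of $(sw,tw)$ is at least $n^{0.85}$. Applying (14) to both machines gives

$$|P^G_{\boldsymbol y}(a|sw)-P^{G'}_{\boldsymbol y}(a|tw)|\le2n^{-1/6}.$$

Two states related by $\sim_{s,t}$ are joined by a chain of at most $2S_*$ such pairs. Their empirical letter probabilities therefore differ by at most $\varepsilon$.

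Apply this with $\boldsymbol y=\boldsymbol x$ and with $\boldsymbol y=\boldsymbol z$. For both sequences, the empirical sources of $G$ and $G'$ agree to within $\varepsilon$ on $C$. Moreover, a pair that is frequent for $\boldsymbol z$ is flat, so by (15) the run on $\boldsymbol z$ spends only $o(n)$ steps outside $C$.

Finally, write (1) as an average over the positions of $\boldsymbol z$. For both machines, every term has modulus at most $\beta$. On $C$, corresponding terms differ by $O(\varepsilon)$. Hence $D_{G'}-D_G=o(1)$, uniformly.

c) Let $K$ be a large constant, chosen below, and let $m$ be the largest integer with $n\theta_-^m\ge K$. Since $\log(1/\theta_-)\ge\max(2,0.86\beta)$, we have $m\le\frac12\log n$ and $2m+1\le3(\log n)/\beta$ for large $n$.

The machine has a state $*$ and two columns of states $(r,b)$, with $0\le r<m$ and $b\in\{0,1\}$. The letter 1 sends $(r,b)$ to $(r+1,b)$, where $(m,b)$ means $*$. Other letters send $(r,b)$ to $(0,b)$. From $*$, the letter 1 leads to $(0,1)$ and the others lead to $(0,0)$. The machine is strongly connected, and $01^m$ is a reset word. Let $G_b$ start at $(m-1,b)$.

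In model $b$, the machine is $G_b$. The source $P$ has parameter $\theta_-$ at $(0,0)$ and $\theta_+$ elsewhere. The source $Q$ has parameter $\theta_-$ everywhere, so $\boldsymbol z$ is i.i.d. Under $P$, each state is reached from any other within $2m$ letters with probability at least $\delta^3(3/4)^{2m}\ge n^{-1/2}$. Thus Lemma 1b) applies to $\boldsymbol x$.

We next show that $\boldsymbol z$ is admissible for a given $G_b$ with probability at least $0.96$. Give $*$ depth zero and $(r,b)$ depth $m-r$, and generate $\boldsymbol z$ from an i.i.d. list at each state. At most two states share a depth. By Hoeffding's inequality, there is a constant integer $k\ge2/\delta$ for which the following has probability at least $0.98$: for every $j$ and every state of depth $j$, each prefix of its list of length at least $k+j$ contains each letter with frequency at least $\delta$.

Count the occurrences in $z_1\cdots z_{n-1}$ of a letter other than 1 followed by $m$ ones. This count has mean at least $K/2$. Occurrences cannot overlap, so its variance is at most its mean. For large $K$, Chebyshev's inequality gives $n_{\boldsymbol z}(*)\ge(k+4)/\delta$ with probability at least $0.98$.

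On these two events, each column is entered at least $k+4$ times, so its state of depth one has count at least $k+3$. Suppose that a state of depth $j<m$ in a column has count at least $k+j+2$. Its predecessor reads 1 at least $k+j+1$ times, and hence reads 0 at least $\delta k\ge2$ times. The predecessor's count is thus at least $k+j+3$. By induction, the prefix condition applies at every state, and the type is admissible.

Put $\alpha=\theta_-/(20K)$. Since $n\theta_-^m<K/\theta_-$, the probability that $1^m$ occurs in the first $\alpha n$ letters is at most $1/20$. So, with probability at least $0.6$, there is no such occurrence, $z_1\ne1$, and $\boldsymbol z$ is admissible for both machines.

On this event, the two runs stay in different columns for at least $\lfloor\alpha n\rfloor$ letters. They can reach $*$ only together, and coincide thereafter. By the law of large numbers, apart from an event of vanishing probability, $G_0$ visits $(0,0)$ at least $\alpha n/2$ more times than $G_1$ does.

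Let $\Gamma>0$ be the divergence of the letter law with parameter $\theta_-$ from that with parameter $\theta_+$. States visited fewer than $n^{1/3}$ times by $\boldsymbol z$ contribute $o(1)$ to (1), and Hoeffding's inequality applies at the others. Hence $D_{G_b}$ equals $\Gamma$ times the fraction of time spent outside $(0,0)$, up to $o(1)$. It follows that

$$D_{G_1}-D_{G_0}\ge\alpha\Gamma/2-o(1).\tag{16}$$

On the event $x_1=1$, which has probability $3/4$, the two models give every pair $(\boldsymbol x,\boldsymbol z)$ the same probability. There is thus a set of probability at least $0.45-o(1)$ in both models on which all types are admissible and (16) holds. No statistic can satisfy (T2) for both machines. □
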